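# HOW MUCH A KNOWN KL DIVERGENCE CAN IMPROVE THE GAUSSIAN MMSE BOUND FOR LOG-CONCAVE INPUTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-concave random vector with zero mean and identity covariance is observed in white Gaussian noise of variance $s$. Its Kullback–Leibler divergence from the standard Gaussian is $\delta$ per coordinate. The minimum mean square error per coordinate is shown to lie below the Gaussian value $s/(1+s)$ by at least $c\,(s/(1+s))^2\min\{\delta,e^{-Cs/\delta}\}$, where $c$ and $C$ are universal constants. For small $\delta$, for $s\le1$, and in every dimension $K\ge e^{1/\delta}$, only these two constants can be improved. The exponentially small term is matched by inputs built from uniform distributions on random convex bodies. A dimension-free entropic version of Cramér's theorem, for an isotropic log-concave summand and a standard Gaussian one, follows.

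## 1. Introduction and Problem Formulation

The minimum mean square error (MMSE) of a non-Gaussian input is rarely available in closed form, so it is usually bounded through simpler functionals of the input. Fauß, Zoubir, Dytso and Poor [1] proposed the Kullback–Leibler (KL) divergence from a Gaussian reference for this purpose; see [2, 3] for extensions. They showed that a Gaussian with inflated covariance maximizes the MMSE over a KL ball. To apply their bounds to a given input, they match the moments of the reference to those of the input and take the resulting divergence as the radius.

In this application, the upper bound of [1] grows with the divergence. Yet at fixed covariance every non-Gaussian input has a *smaller* MMSE than the Gaussian [4]. Knowing the divergence should therefore lower the bound, and this paper determines by how much. Without a shape constraint nothing can be gained (Section 3). The constraint used here is log-concavity, which covers the generalized Gaussians of [1] with $p\ge1$ and the uniform distributions on balls of [2].

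The closest earlier results concern the stability of linear estimation. If the linear estimator is nearly optimal, then the input is close to Gaussian in Kolmogorov distance, as shown for scalar inputs by Calmon, Polyanskiy and Wu [5, Sec. 5], and in the Lévy metric, as shown by Barnes and Dytso [6]. In KL divergence, the related theorem of Cramér is unstable [7]. Courtade, Fathi and Pananjady [8, Sec. 4.3] suggested that a Poincaré inequality might restore stability. Known entropy estimates for log-concave vectors, such as [9], show that noise removes at least a certain amount of non-Gaussianity. What is needed here is the opposite: a limit on how much it can remove. I am not aware of an earlier limit of this kind that is independent of the dimension.

To state the problem, consider the additive Gaussian noise channel
$$Y_s=X+\sqrt s\,Z,\qquad s>0,$$
where $X$ takes values in $\mathbb R^K$ and $Z\sim P_0:=\mathcal N(0,I)$ is independent of $X$. Write
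$$\operatorname{mmse}(P_X,s):=E\|X-E[X\mid Y_s]\|^2 .$$
The input is *isotropic* if it has zero mean and identity covariance. The signal-to-noise ratio (SNR) is then $1/s$. For $\delta>0$, let
$$\mathcal L_{K,\delta}:=\{P_X\text{ isotropic and log-concave on }\mathbb R^K:\ D_{\rm KL}(P_X\|P_0)=K\delta\}.$$
The problem is to evaluate
$$\sup_{P_X}\ \operatorname{mmse}(P_X,s)\quad\text{s.t.}\quad P_X\in\mathcal L_{K,\delta}. \tag{1}$$

Section 2 gives the answer and Section 3 comments on it. The bound is proved in Section 4, and the inputs that match it are constructed in Section 5.

A note on notation: logarithms are natural, and $c,C$ denote positive universal constants that may change from line to line. The *non-Gaussianity* $\mathcal D(V)$ of a random vector is its KL divergence from the Gaussian with the same mean and covariance. It is invariant under invertible affine maps and does not increase when independent Gaussian noise is added.

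## 2. Result

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $K\ge1$, $\delta>0$, $s>0$ and $P_X\in\mathcal L_{K,\delta}$,*
$$\frac{\operatorname{mmse}(P_X,s)}K\le\frac s{1+s}-c\Big(\frac s{1+s}\Big)^2\min\big\{\delta,\ e^{-Cs/\delta}\big\}. \tag{2}$$

**Theorem 2.** *There is a universal constant $\delta_0>0$ such that, for all $0<\delta\le\delta_0$, $K\ge e^{1/\delta}$ and $0<s\le1$, some $P_X\in\mathcal L_{K,\delta}$ satisfies*
$$\frac{\operatorname{mmse}(P_X,s)}K\ge\frac s{1+s}-140\Big(\frac s{1+s}\Big)^2\min\big\{\delta,\ e^{-s/(180\delta)}\big\}. \tag{3}$$

Within the range of Theorem 2, problem (1) thus has two regimes. For $s\le c\,\delta\log(1/\delta)$, the best possible improvement on the Gaussian value is of order $s^2\delta$ per coordinate. For $s\ge C\delta\log(1/\delta)$, it is $s^2e^{-\Theta(s/\delta)}$. In particular, at a fixed SNR of at least 0 dB, no dimension-free bound can gain a power of $\delta$.

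## 3. Discussion

The remarks below use the function $g$ defined by
$$\frac{\operatorname{mmse}(P_X,s)}K=\frac s{1+s}-\Big(\frac s{1+s}\Big)^2g(s). \tag{4}$$
For every isotropic input, $g$ is nonnegative and nonincreasing (Section 4.1). The integrated de Bruijn identity [10, 11] reads
$$\frac{\mathcal D(Y_s)}K=\frac12\int_s^\infty\frac{g(u)}{(1+u)^2}\,du,\qquad s\ge0. \tag{5}$$

1) Log-concavity cannot be dropped. Condition a scalar standard Gaussian on a symmetric periodic union of intervals that fills a fraction $e^{-2\delta}$ of the line, and rescale to unit variance. As the period tends to zero, the divergence tends to $2\delta$ while the law converges weakly to the Gaussian. The MMSE is weakly continuous [12], so $g(s)\to0$. Take $K$ independent copies and reduce the divergence to $K\delta$ as in Section 5.3. This shows that, without log-concavity, the supremum in (1) equals $Ks/(1+s)$ for every $\delta$.

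2) By (5) and monotonicity, $g(s)\le2\delta(1+s)/s$. Together with Theorem 1, this gives an equivalence for any sequence of isotropic log-concave inputs of arbitrary dimensions. At any one fixed SNR, the excess error of the linear estimator per coordinate tends to zero if and only if the divergence per coordinate does.

3) By (5), $g(2)/12\le\mathcal D(Y_1)/K\le g(1)/4$. Since $\delta\ge e^{-1/\delta}$, Theorem 1 yields
$$\mathcal D(X+Z)\ge cK\exp\big(-CK/\mathcal D(X)\big)$$
for every non-Gaussian isotropic log-concave $X$. This is a quantitative form of Cramér's theorem, and by Theorem 2 its exponential rate is optimal up to constants. The left side is also the amount by which $I(X;X+Z)$ falls short of the channel capacity.

4) Theorem 1 extends to a log-concave input with covariance $\Sigma_0\succ0$ in Gaussian noise with covariance $\Sigma_N\succ0$. Let $K\delta=\mathcal D(X)>0$, and let $s_-\le s_+$ be the extreme eigenvalues of $S=\Sigma_0^{-1/2}\Sigma_N\Sigma_0^{-1/2}$. Then the MMSE lies below the linear MMSE by at least
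$$cK\,\lambda_{\min}(\Sigma_0)\Big(\frac{s_-}{1+s_-}\Big)^2\min\{\delta,e^{-Cs_+/\delta}\}.$$
To see this, center and whiten the input, let $e^{-U}$ be the output density, and put $w(y)=(I+S)\nabla U(y)-y$. The two errors differ by $E\|\Sigma_0^{1/2}S(I+S)^{-1}w\|^2$. Adding noise of covariance $s_+I-S$ and conditioning, as in the proof of Lemma 1, gives $E\|w\|^2\ge Kg(s_+)$.

5) The constants have not been optimized. Theorem 2 makes no claim for $s>1$ or for $K<e^{1/\delta}$.

## 4. Proof

The proof shows that if $g$ is very small at one noise level, then the whole integral (5) is small. Log-convexity of $g$ carries smallness toward lower noise levels, as in the classical treatment of backward parabolic equations [13]. That method needs an a priori bound at the low-noise end, where $g$ may blow up. The main step is an inequality between two noise levels, (9) below, which supplies this bound.

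Throughout, $P_X\in\mathcal L_{K,\delta}$.

### 4.1. Log-convexity of the gap

Let $e^{-U_s}$ be the density of $Y_s$. The function $U_s$ is smooth and convex, and its derivatives grow at most polynomially [14, Lemma 2.2]. The density decays exponentially, so integration by parts produces no boundary terms. Put
$$j(s):=\tfrac1KE\|\nabla U_s(Y_s)\|^2,\qquad w_s(y):=(1+s)\nabla U_s(y)-y .$$
Integration by parts and Tweedie's formula $E[Z\mid Y_s]=\sqrt s\,\nabla U_s(Y_s)$ give
$$E\langle\nabla U_s(Y_s),Y_s\rangle=K,\qquad E\langle\nabla U_s(Y_s),Z\rangle=K\sqrt s\,j(s), \tag{6}$$
as well as $j(s)\le1/s$ and
$$E[X\mid Y_s]=\frac{Y_s-s\,w_s(Y_s)}{1+s}. \tag{7}$$
The linear estimator $Y_s/(1+s)$ has error $Ks/(1+s)$. Hence (4), (7) and the orthogonality principle give
$$g(s)=\tfrac1KE\|w_s(Y_s)\|^2=(1+s)^2j(s)-(1+s). \tag{8}$$

The first lemma is a direct consequence of a theorem of Klartag and Putterman.

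**Lemma 1.** *The function $g$ is positive, nonincreasing and log-convex on $(0,\infty)$.*

*Proof.* If $g(s)=0$, then $Y_s$ is Gaussian by (8). So is $X$, which contradicts $\delta>0$.

Fix $r>0$, let $Z'$ be a further independent standard Gaussian, and define
$$T_\tau h(y):=E[h(Y_r)\mid Y_r+\sqrt\tau Z'=y].$$
Then $T_\tau\nabla U_r=\nabla U_{r+\tau}$, and $T_\tau$ maps the identity function to $y-\tau\nabla U_{r+\tau}(y)$. Hence $T_\tau w_r=w_{r+\tau}$. Monotonicity follows from Jensen's inequality and does not require log-concavity.

By [14, Theorem 2.4], if $Y_r$ is log-concave and $h\not\equiv0$ satisfies $E[h(Y_r)^2+\|\nabla h(Y_r)\|^2]<\infty$, then $\tau\mapsto E[(T_\tau h)(Y_{r+\tau})^2]$ is log-convex. Apply this to the nonzero components of $w_r$. A sum of log-convex functions is log-convex, and $r>0$ was arbitrary. ∎

### 4.2. Bounding Fisher information by convex domination

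Write $V\preceq X$ if $Eh(V)\le Eh(X)$ for every convex $h$. The next lemma is a differential form of the argument of Cover and Zhang [15].

**Lemma 2.** *If $V\preceq X$, then $E\langle\nabla U_r(Y_r),V\rangle\le K$ for every $r>0$ and every joint distribution of $V$ and $Y_r$.*

*Proof.* Convexity gives $\langle\nabla U_r(Y_r),V-Y_r\rangle\le U_r(V)-U_r(Y_r)$. By assumption and Jensen's inequality, $EU_r(V)\le EU_r(X)\le EU_r(Y_r)<\infty$. Take expectations and use (6). ∎

The lemma will be applied to vectors $V$ that are strongly correlated with the noise.

**Lemma 3.** *It holds that*
$$r\,j(r)\le4\sqrt{rb}+4b\,g(b)\qquad\text{for }0<4r\le b, \tag{9}$$
$$r\,j(r)\le Cr^{1/3}\qquad\text{for }0<r\le1. \tag{10}$$

*Proof.* For (9), take $V=E[X\mid Y_b]\preceq X$, where $Y_b=Y_r+(\sqrt b-\sqrt r)Z$ contains the same noise vector as $Y_r$. Lemma 2, (6)–(8) and the Cauchy–Schwarz inequality give
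$$1+(\sqrt b-\sqrt r)\sqrt r\,j(r)-b\sqrt{j(r)g(b)}\le1+b .$$
Use $\sqrt b-\sqrt r\ge\sqrt b/2$ and multiply by $2\sqrt{r/b}$ to obtain
$$rj(r)\le2\sqrt{rb}+2\sqrt{rj(r)\cdot bg(b)}\le2\sqrt{rb}+\tfrac12rj(r)+2bg(b).$$
This proves (9).

For (10), the following theorem of Klartag and Lehec [16, Theorem 1.4] is used. Let $\kappa_i$ be the supremum of $E[X_ih(X)]$ over all $h\in H^1(P_X)$ with $E\|\nabla h(X)\|^2\le1$. If $X$ is isotropic and log-concave, then $\sum_i\kappa_i^2\le C_0K$, where $C_0$ is universal.

By the Riesz representation theorem, there are vector fields $\tau_i$ such that $E[X_ih(X)]=E\langle\tau_i(X),\nabla h(X)\rangle$ for all $h\in H^1(P_X)$, and $E\|\tau_i(X)\|^2=\kappa_i^2$. They form the rows of a Stein kernel $\tau$. Linear test functions show that $E\tau(X)=I$. The squared Stein discrepancy is therefore at most $E\|\tau(X)-I\|_{\rm HS}^2\le C_0K$.

Let $S_m$ be distributed as $m^{-1/2}$ times a sum of $m$ independent copies of $X$. Its squared Stein discrepancy is at most $C_0K/m$ [8, Theorem 3.2]. The Stein discrepancy bounds the quadratic Wasserstein distance to $P_0$ [17]. Hence $S_m$ can be coupled with $Z$ so that $E\|S_m-Z\|^2\le C_0K/m$.

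By Jensen's inequality, $V=S_m/\sqrt m\preceq X$. Lemma 2 and (6) now give
$$\sqrt r\,j(r)-\sqrt{C_0\,j(r)/m}\le\sqrt m .$$
Multiplying by $\sqrt r$ and absorbing the cross term as before yields $rj(r)\le2\sqrt{rm}+C_0/m$. Choose $m=\lceil r^{-1/3}\rceil$. ∎

Since $g(u)/(1+u)^2\le j(u)$ and $g(1)\le2$, (5) and (10) imply
$$\delta\le C, \tag{11}$$
which is the known entropic form of the slicing theorem.

Combining (9) with log-convexity removes the need for an a priori bound.

**Lemma 4.** *Suppose that $g(s)\le e^{-\Lambda}$, where $\Lambda\ge9$ and $a:=s/\Lambda\le1$. Then*
$$g(u)\le140\,e^{-u/a}\qquad\text{for }a\le u\le s .$$

*Proof.* Let $\Gamma=\max\{g(a),1\}$ and $\vartheta=(u-a)/(s-a)\ge(u-a)/s$. By Lemma 1,
$$g(u)\le\Gamma^{1-\vartheta}e^{-\Lambda\vartheta}\le\Gamma e^{1-u/a}.$$
Now apply (8) and (9) with $r=a$ and $b=9a\le s$:
$$g(a)\le4j(a)\le48+144\,g(9a)\le48+144e^{-8}\,\Gamma\le48+\Gamma/20 .$$
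Thus $\Gamma\le51$, and $51e<140$. ∎

### 4.3. Proof of Theorem 1

By (4), the claim is that $g(s)\ge c\min\{\delta,e^{-Cs/\delta}\}$. If $g(s)\ge e^{-9}$, this follows from (11). Otherwise, put $\Lambda=\log(1/g(s))>9$ and $a=s/\Lambda$. It suffices to prove
$$\delta\le C\big(g(s)+a\big). \tag{12}$$
Indeed, (12) implies that $g(s)\ge\delta/(2C)$ or $\Lambda\le2Cs/\delta$.

If $a>1$, then (12) follows from (11). Let $a\le1$. By (5), (8) and monotonicity,
$$2\delta\le\int_0^{a^3}j(r)\,dr+\int_{a^3}^aj(r)\,dr+\int_a^sg(u)\,du+g(s).$$
The first integral is at most $Ca$ by (10). The third is at most $140a$ by Lemma 4.

In the second integral, substitute $r=ae^{-\ell}$ with $0\le\ell\le2\log(1/a)$. Apply (9) with $b=\min\{(4+\ell)a,\,s\}$, which is at least $4a\ge4r$. Bounding $g(b)$ by Lemma 4 when $b<s$ gives
$$rj(r)\le4a\sqrt{4+\ell}\,e^{-\ell/2}+560\,a(4+\ell)e^{-4-\ell}+4s\,g(s).$$
Integration over $\ell$ yields
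$$\int_{a^3}^aj(r)\,dr\le Ca+8\,g(s)\,s\log(1/a).$$
Finally,
$$s\log(1/a)=s\log(1/s)+s\log\Lambda\le1+a\Lambda\log\Lambda,$$
and $g(s)\Lambda\log\Lambda=e^{-\Lambda}\Lambda\log\Lambda\le1$. Therefore $g(s)\,s\log(1/a)\le g(s)+a$, and (12) follows. ∎

## 5. Examples

Two inputs are needed for Theorem 2, one for each term of the minimum. Both use the fact that the divergence and the unnormalized gap $Kg(s)$ are additive over independent blocks of coordinates.

### 5.1. Laplace coordinates

The unit-variance Laplace distribution has non-Gaussianity $\frac12\log(\pi/e)>1/14$ and Fisher information $2$. Stam's inequality gives $j(s)\le1/(s+\frac12)$, so $g(s)\le1$ by (8).

Let $\delta\le1/15$ and $K\ge1/\delta$. Take $\lceil14K\delta\rceil$ independent Laplace coordinates and fill the remaining ones with independent standard Gaussians. This input is isotropic and log-concave, and
$$\mathcal D(X)\ge K\delta,\qquad g(s)\le15\,\delta\quad\text{for all }s>0. \tag{13}$$

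### 5.2. A ball cut by random slabs

The second input is uniform on a convex body with many facets, each of which removes very little volume. Together the facets lower the entropy substantially, but noise makes them almost undetectable. Random facets of this kind were used by Nazarov [18] to obtain large Gaussian surface area. The second moment calculation is of the type used for symmetric perceptrons [19].

**Lemma 5.** *For all sufficiently large $t$, there is a convex body in dimension $n=\lceil e^{t^2}\rceil$ whose uniform distribution is isotropic and satisfies*
$$\mathcal D(X)\ge\frac n{3t^2},\qquad g(1)\le e^{-t^2/30}.$$

*Proof.* All inequalities are for sufficiently large $t$. Let $\varphi$ and $Q$ be the scalar standard Gaussian density and tail function, and let $\varphi_v$ be the density of $\mathcal N(0,vI)$ on $\mathbb R^n$. Put
$$q=2Q(t),\qquad M=\Big\lfloor\frac n{2t^2q}\Big\rfloor .$$
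The Mills ratio bound $t\varphi(t)\le(1+t^2)q/2$ gives $M\le\frac14ne^{t^2/2}$.

Let $\theta_1,\dots,\theta_M$ be independent with law $\mathcal N(0,I/n)$. Let $B$ be the centered ball of radius $\sqrt n$, and define
$$A=\{x\in B:\ |\langle x,\theta_i\rangle|\le t\ \text{ for all }i\}.$$

*Step 1: first moment.* For $x\in B$,
$$P(x\in A)=e^{-\psi(\|x\|^2/n)},\qquad\psi(v):=-M\log\big(1-2Q(t/\sqrt v)\big),$$
with $\psi(0)=0$. The choice of $M$ gives $n/(2t^2)-1\le\psi(1)\le n/t^2$. For $0<v\le1$ and $z=t/\sqrt v\ge t$,
$$0\le\psi'(v)=\frac{Mz^3\varphi(z)}{t^2(1-2Q(z))}\le\frac{Mt\varphi(t)}{1-q}\le Mqt^2\le\frac n2 .$$
With $\beta:=e^{\psi(1)}(2\pi e)^{-n/2}$, it follows that
$$(2\pi e)^{-n/2}\le\beta\,P(x\in A)\le\varphi_1(x),\qquad x\in B. \tag{14}$$

Let $\mathcal E$ be the event that $\|\theta_i\|\le t$ for all $i$. The chi-square tail bound gives $P(\mathcal E^c)\le Me^{-n}$. Define
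$$\rho=\beta\,1_{\mathcal E}1_A,\qquad F=\int\rho,\qquad R=\int\frac{(\rho*\varphi_{1/2})^2}{\varphi_{3/2}} .$$
By Stirling's formula, $\operatorname{vol}(B)(2\pi e)^{-n/2}\sim(\pi n)^{-1/2}$. In particular, $\beta\operatorname{vol}(A)\le e^{n/t^2}$ always holds. Hence (14) gives
$$EF\ge\operatorname{vol}(B)(2\pi e)^{-n/2}-Me^{-n+n/t^2}\ge1/n. \tag{15}$$

*Step 2: second moment.* For $x,x'\in B$, let $q_x\le q$ be the probability that $x$ violates the first slab constraint, and let $q_{xx'}$ be the probability that both points do. Then
$$\frac{P(x,x'\in A)}{P(x\in A)P(x'\in A)}=\Big(1+\frac{q_{xx'}-q_xq_{x'}}{(1-q_x)(1-q_{x'})}\Big)^M\le e^{2Mq_{xx'}} .$$
The function
$$\varphi_1(x)\varphi_1(x')\int\frac{\varphi_{1/2}(y-x)\,\varphi_{1/2}(y-x')}{\varphi_{3/2}(y)}\,dy$$
is the joint density of two conditionally independent posterior samples for a standard Gaussian input at noise variance $1/2$. These are standard Gaussian vectors $G,G'$ with cross-covariance $\frac23I$. Expanding the square in $R$ and using (14) therefore gives
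$$ER\le E\big[e^{2Mq_{GG'}}\,1\{G,G'\in B\}\big].$$

Suppose that $|\langle x,x'\rangle|\le3n/4$, so that $\|x\pm x'\|^2\le7n/2$. If both points violate the first constraint, then $|\langle x\pm x',\theta_1\rangle|>2t$ for one choice of sign. Thus $q_{xx'}\le2e^{-4t^2/7}$, and $2Mq_{xx'}\le ne^{-t^2/14}$.

For all other pairs, $2Mq_{xx'}\le2Mq\le n/t^2$. Since $2/3<3/4$, Chernoff's bound gives $P(|\langle G,G'\rangle|>3n/4)\le2e^{-cn}$, with $c$ independent of $t$. Consequently,
$$ER\le\exp\big(ne^{-t^2/14}\big)+1. \tag{16}$$

*Step 3: choice of the body.* The two sides of
$$F\ge\frac{EF}2+\frac{EF}{2\,ER}\,R$$
have equal expectations, so some realization satisfies this inequality. Fix one. By (15), it has $F\ge1/(2n)$ and $R/F\le2n\,ER$. In particular, $\mathcal E$ holds.

The Cauchy–Schwarz inequality gives $R\ge F^2$. Hence $F$ and $R/F^2$ are both at most $4n^2ER$. With $\eta:=2e^{-t^2/14}$, (16) and $n\ge e^{t^2}$ yield
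$$\log F\le\eta n,\qquad\log(R/F^2)\le\eta n. \tag{17}$$

*Step 4: covariance.* Let $\widetilde X$ be uniform on $A$, so that its density is $\rho/F$. It has zero mean. Denote its covariance by $\Sigma$ and the eigenvalues of $\Sigma$ by $\lambda_i$. For $S\succ0$, put $d(S)=\mathcal D(\widetilde X+N_S)$, where $N_S\sim\mathcal N(0,S)$ is independent of $\widetilde X$.

By Jensen's inequality, the divergence of $\widetilde X+N_{I/2}$ from $\mathcal N(0,\frac32I)$ is at most $\log(R/F^2)$. This divergence equals
$$d(I/2)+\frac12\sum_i(x_i-1-\log x_i),\qquad x_i=\frac{2\lambda_i+1}3 .$$
Since $x-1-\log x\ge\frac12(1-x)_+^2$, (17) gives $d(I/2)+\frac19\sum_i(1-\lambda_i)_+^2\le\eta n$. Thus
$$d(I/2)\le\eta n,\qquad\sum_i(1-\lambda_i)_+\le3\sqrt\eta\,n. \tag{18}$$

On $\mathcal E$, the body $A$ contains the unit ball. For any unit vector $e$, it therefore contains the double cone with base $A\cap e^\perp$ and apexes $\pm e$. The density of $\langle\widetilde X,e\rangle$ is even and log-concave, so its maximum is
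$$\operatorname{vol}_{n-1}(A\cap e^\perp)/\operatorname{vol}(A)\le n/2 .$$
A density bounded by $n/2$ has variance at least $1/(3n^2)$. Hence $\lambda_i\ge1/(3n^2)$ for all $i$. Convexity of $-\log$ on $[1/(3n^2),1]$ and (18) give
$$-\log\det\Sigma\le2\log(3n^2)\sum_i(1-\lambda_i)_+\le6\sqrt\eta\,n\log(3n^2). \tag{19}$$

*Step 5: whitening.* The vector $X=\Sigma^{-1/2}\widetilde X$ is isotropic and uniform on a convex body. Since $\operatorname{vol}(A)=F/\beta$, (17) and (19) give
$$\begin{aligned}\mathcal D(X)&=\psi(1)-\log F+\tfrac12\log\det\Sigma\\&\ge\frac n{2t^2}-1-\eta n-3\sqrt\eta\,n\log(3n^2)\ \ge\ \frac n{3t^2}.\end{aligned}$$

It remains to bound $g(1)$. By affine invariance, $\mathcal D(Y_{1/2})=d(\Sigma/2)$. Moreover,
$$d(S)=\tfrac12\log\det(I+\Sigma S^{-1})-I(\widetilde X;\widetilde X+N_S).$$
By data processing, both $d(S)$ and the mutual information are nonincreasing in $S$.

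Let $S'$ have the eigenvectors of $\Sigma$ and the eigenvalues $\max\{\lambda_i,1\}/2$. This matrix dominates both $\Sigma/2$ and $I/2$. Hence, by (18),
$$\begin{aligned}d(\Sigma/2)&\le d(S')+\frac12\sum_{\lambda_i<1}\log\frac3{1+2\lambda_i}\\&\le d(I/2)+\sum_i(1-\lambda_i)_+\ \le\ 4\sqrt\eta\,n .\end{aligned}$$
By (5) and monotonicity, $\mathcal D(Y_{1/2})\ge n\,g(1)/12$. Therefore $g(1)\le48\sqrt\eta\le e^{-t^2/30}$. ∎

### 5.3. Proof of Theorem 2

Put $t^2=1/(6\delta)$. Choose $\delta_0$ so small that Lemma 5 applies and $\Lambda:=t^2/30=1/(180\delta)\ge9$. Since $K\ge e^{1/\delta}$, both $K\ge n$ and $K\ge1/\delta$ hold.

Take $\lfloor K/n\rfloor$ independent copies of the input of Lemma 5, and fill the remaining coordinates with independent standard Gaussians. The copies occupy at least half of the coordinates, so $\mathcal D(X)\ge K/(6t^2)=K\delta$. Also, $g(1)\le e^{-\Lambda}$. Lemma 4 then gives
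$$g(s)\le140\,e^{-s/(180\delta)}\qquad\text{for }180\delta\le s\le1. \tag{20}$$
For $s<180\delta$, the minimum in (3) equals $\delta$. Thus, by (13) and (20), for every $0<s\le1$ one of the two inputs satisfies
$$\mathcal D(X)\ge K\delta,\qquad g(s)\le140\min\{\delta,e^{-s/(180\delta)}\}.$$

To make the divergence exactly $K\delta$, replace $X$ by a vector distributed as $Y_r/\sqrt{1+r}$, with $r\ge0$. This preserves isotropy and log-concavity. By (5), the divergence decreases continuously from $\mathcal D(X)$ to zero, so it equals $K\delta$ for some $r$. By (8), the gap function of the new input at $s$ is
$$\frac{g\big(r+(1+r)s\big)}{1+r}\le g(s).$$
In view of (4), this proves (3). ∎
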